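# How far parallel pathways can extend the linear stability zone of the corticothalamic-basal ganglia system

Claude

*Autonomous unpublished manuscript*

## Abstract

In the corticothalamic-basal ganglia (CTBG) neural field model of Müller et al. (2017), the loops between cortex and thalamus are summarized by one net gain, and absence seizures begin when it becomes too negative. We ask how far this boundary can be moved by dividing the gain among pathways with different latencies. We treat the linearized, spatially uniform model with stable, undelayed local circuits, and require states to remain stable at every weaker thalamocortical coupling.

For any number of pathways of either sign with latencies in $[\tau_-,\tau_+]$, the normalized net inhibitory gain is shown to obey $K\le 1/\sinh^2(\eta\tau_-/2)$. Here $\eta$ is the angular frequency at which the local circuits and the midrange latency together lag by a quarter cycle. With pathways of both signs, the bound is asymptotically sharp as $\tau_+/\tau_-\to\infty$, uniformly over the local circuits. If filtering is neglected and $\tau_+/\tau_-$ is an integer $n$, the exact supremum is $\cot^2[\pi/(2n+2)]$, so arbitrary latencies do no better than $n$ equally spaced ones. Net-inhibitory basal ganglia pathways alone give growth quadratic in the latency range. For fixed local circuits and $\tau_-$, the supremum over $n$ pathways of either sign, with no upper limit on latency, is of order $n^2$.

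## 1. Introduction

Neural field theory associates generalized seizures with loss of stability of a corticothalamic steady state (Robinson et al., 2002; Breakspear et al., 2006). Stable states form a zone in three coordinates: $x$ for intracortical gain, $y$ for net corticothalamic gain, and $z$ for intrathalamic gain. The boundary at negative $y$ marks the onset of absence seizures.

Müller et al. (2017) added the basal ganglia (BG) as one population that inhibits the specific relay nuclei (SRN) in parallel with the thalamic reticular nucleus (TRN). When the two routes have identical kinetics, their gains add and the zone is unchanged. Those authors then used the summed gain to interpret the asymmetric system, whose loop latencies are 45 ms and 80 ms. The effective BG population itself replaces direct, indirect, and hyperdirect pathways, which differ in sign and latency (van Albada et al., 2009). This leaves open how much of the limit on $y$ is due to merging pathways, and how much would survive any refinement of them.

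Spreading delays is known to promote stability. For a first-order scalar equation, Bernard and Crauste (2015) proved that stability with one delay implies stability for every distribution with the same mean. Gomez and Murray (2012) improved phase margins by splitting a delay in two, and Kaslik et al. (2026) studied distributed delays in a corticothalamic model. These studies do not seek the largest gain available within a given range of latencies. The classical solution of the gain margin problem maps a slit plane conformally onto a disk (Tannenbaum, 1980). We borrow that step, but the classical theory places no limit on the memory of the feedback.

The closest result known to us is in discrete time. For $n$ equally spaced delays and no filtering, the supremum of the gains below which stability is never lost is $\cot^2[\pi/(2n+2)]$ (Dmitrishin and Khamitova, 2013; Dmitrishin et al., 2014). The extremal weights come from a polynomial of Suffridge (1969). That argument factors trigonometric polynomials, and covers neither arbitrary real latencies nor synaptic and local circuit dynamics.

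Our aim is to solve the problem with both of these features. Section 2 formulates it and proves three lemmas. Section 3 treats reduced systems whose local modes do not oscillate, including a case with an exact answer. Section 4 gives the general bound, proves its asymptotic sharpness, and considers restrictions on the signs and number of the pathways. Section 5 discusses the results.

## 2. Neural field theory

### 2.1. Multipathway model

The subscripts $E,I,S,R,B$ denote excitatory cortex, inhibitory cortex, SRN, TRN, and BG. Connection and loop gains are written $G_{EI}$, $G_{SRS}$, and so on. We consider spatially uniform perturbations proportional to $e^{st}$. As in the parameter tables of Müller et al. (2017), the intracortical, intrathalamic, and thalamo-BG loops have no axonal delay. We call these the *local circuits*.

The inverse synaptodendritic filter of population $a$ is $A_a(s)=(1+s/\alpha_a)(1+s/\beta_a)$. Let $A$ be the least common multiple of $A_R$ and $A_B$, with $A(0)=1$, and put
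$$N_S=A,\qquad N_R=A/A_R,\qquad N_B=A/A_B .$$
The polynomials $N_R$ and $N_B$ are coprime. Clearing denominators in the dispersion relation of Müller et al. (2017) gives
$$D(s)-\sum_j G_jN_{a_j}(s)e^{-s\tau_j}=0, \tag{1}$$
where
$$D=\big[(1+s/\gamma_E)^2(A_E-G_{EI})-G_{EE}\big]\big[A_SA-G_{SRS}N_R-G_{SBS}N_B\big] \tag{2}$$
and $\gamma_E$ is the cortical damping rate. Thus $8\le\deg D\le10$. No low-frequency approximation has been made.

The original model has three terms in Eq. (1), with gains $G_{ESE},G_{ESRE},G_{ESBE}$ and targets $a_j=S,R,B$. The *multipathway model* allows any finite number. Each pathway has a target, a real loop gain $G_j$, and a loop latency $\tau_j\in[\tau_-,\tau_+]$, where $\tau_->0$. Nuclei along a pathway are represented by its gain and latency. We write
$$\tau=\tau_-,\qquad r=\tau_+/\tau_-,\qquad T=\tau_-+\tau_+ .$$

### 2.2. Transfer function

The local circuits are assumed stable throughout, so all zeros of $D$ have negative real part. Equation (1) is then $1+H(s)=0$, with $H$ of the form
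$$H(s)=\frac1{D(s)}\sum_{j=1}^n N_j(s)e^{-s\tau_j},\qquad \deg N_j<\deg D,\quad \tau_j\in[\tau_-,\tau_+]. \tag{3}$$
We work with any real stable polynomial $D$ and any real polynomials $N_j$ in Eq. (3). We also allow the *instantaneous case*, in which $D=1$ and the $N_j$ are real constants.

The net inhibitory gain is $K=H(0)$. In the CTBG system,
$$K=-\frac{y}{1-x},\qquad x=\frac{G_{EE}}{1-G_{EI}},\qquad y=\frac{\sum_jG_j}{(1-G_{EI})(1-G_{SRS}-G_{SBS})}. \tag{4}$$

Define the continuous phase
$$\Theta(\omega)=\omega T+2\arg\frac{D(i\omega)}{D(0)},\qquad \Theta(0)=0. \tag{5}$$
It is odd, and $\Theta'\ge T$ because $D$ is stable. The frequency $\eta$ is the unique solution of
$$\Theta(\eta)=\pi . \tag{6}$$
In particular, $0<\eta\le\pi/T$.

### 2.3. Stability analysis

Every loop in Eq. (1) passes through the thalamocortical connection. Multiplying $G_{ES}$ by $k$, with the other connection gains fixed, therefore replaces $H$ by $kH$.

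Let $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\Gamma=(-\infty,-1]$. We call $H$ *admissible* if the closure of $H(\mathbb C_+)$ avoids $\Gamma$. For $\deg D\ge1$, this says exactly that $1+kH$ has no zero in $\operatorname{Re}s\ge0$ for any $0\le k\le1$. The state can then be reached from the uncoupled one without crossing an instability. Let $K_{\max}$ be the supremum of $K$ over admissible functions (3), for given $D,\tau_-,\tau_+$.

We use the following *Nyquist test*: for $\deg D\ge1$, $H$ is admissible if $H(i\omega)\notin\Gamma$ for all $\omega\ge0$. Indeed, the closed curve $H(i\mathbb R)\cup\{0\}$ then has winding number zero about the connected unbounded set $\Gamma$. Since the curve is compact, the test is preserved by small uniform errors on the imaginary axis.

For $0\le a<\pi$, put
$$\Phi_a(u)=\frac{2(1+\cos a)u}{1-2u\cos a+u^2}. \tag{7}$$
The reciprocal of $\Phi_a$ is an affine function of $u+1/u$. It follows that $\Phi_a$ maps the unit disk conformally onto the complement of $\Gamma\cup[\cot^2(a/2),\infty)$, the second ray being absent when $a=0$.

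**Lemma 1.** *Let $Y$ be analytic in $\mathbb C_+$, take values in the range of $\Phi_a$, and satisfy $Y=O(e^{-\tau\operatorname{Re}s})$ uniformly as $\operatorname{Re}s\to\infty$. Then $u=\Phi_a^{-1}(Y)$ obeys $|u(s)|\le e^{-\tau\operatorname{Re}s}$ in $\mathbb C_+$.*

*Proof.* We have $|u|<1$, and $u=O(Y)$ for small $Y$. Thus $e^{s\tau}u$ is bounded, and its modulus has upper limit at most 1 on the imaginary axis. The Phragmén–Lindelöf principle gives the result. ∎

Lemma 1 uses only the shortest latency. The longest enters through a reflection of the type used in Hermite–Biehler theory (Levin, 1964). Put
$$W(s)=e^{-sT}\frac{D(-s)}{D(s)},\qquad H^*(s)=\overline{H(-\bar s)} .$$
Then $|W|\le e^{-T\operatorname{Re}s}$ in $\mathbb C_+$ and $W(i\omega)=e^{-i\Theta(\omega)}$. For a constant $\lambda$ with $|\lambda|=1$, define the meromorphic function
$$Y=\frac{H+\lambda WH^*}{1+\lambda W}. \tag{8}$$

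**Lemma 2.** *The following hold even if the $N_j$ have complex coefficients.*

*(a) $Y$ is analytic in $\mathbb C_+$ and is $O(e^{-\tau\operatorname{Re}s})$ uniformly as $\operatorname{Re}s\to\infty$.*

*(b) At any point $i\omega$ with $\lambda W(i\omega)\ne-1$, $Y$ is analytic and real. It equals $H(i\omega)$ there if $H(i\omega)$ is real.*

*(c) In $\mathbb C_+$, $Y$ omits every real number outside the closure of $H(\mathbb C_+)$.*

*Proof.* The product $WH^*$ again has the form (3), with latencies $T-\tau_j\ge\tau$. This gives (a). Part (b) follows from $H^*=\bar H$ and $|W|=1$ on the imaginary axis.

For (c), let $c$ be such a number. Then
$$f=\frac{W(H^*-c)}{H-c}$$
is bounded and analytic on the closed half-plane. It has modulus 1 on the imaginary axis and tends to 0 as $s\to+\infty$. Hence $|f|<1$ in $\mathbb C_+$, and
$$Y-c=(H-c)\frac{1+\lambda f}{1+\lambda W}\ne0 .\qquad∎$$

### 2.4. Repartitioning among finitely many pathways

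Our examples are first built with distributed latencies or general numerators. The next lemma converts them to multipathway models. A hat denotes the Laplace transform.

**Lemma 3.** *(a) Let $g$ be a finite real measure on $[\tau_-,\tau_+]$ and let $\deg N<\deg D$. Then $N\hat g/D$ can be approximated uniformly on the imaginary axis by replacing $g$ with finitely supported measures on that interval. These have the same total mass as $g$, and are positive if $g$ is.*

*(b) Let $D$ be given by Eq. (2) and let $\tau_-<\tau_+$. Any function (3) with $n$ terms can be approximated uniformly on the imaginary axis by multipathway models with the same $K$ and at most $12n$ pathways.*

*Proof.* (a) Divide the interval into pieces of length at most $\delta$, and move the mass of each piece to one of its points. The error is at most
$$\|g\|\,\min(2,|\omega|\delta)\,|N(i\omega)/D(i\omega)|,$$
which tends to zero uniformly as $\delta\to0$.

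(b) By coprimality, $N_j=pN_R+qN_B$ with real polynomials $p,q$ and $\deg q<\deg N_R\le2$. Both summands have degree less than $\deg D$. In $p$ and $q$, replace $s$ by $(1-e^{-s\delta})/\delta$, or by $(e^{s\delta}-1)/\delta$ if $\tau_j=\tau_+$. For small $\delta$ this gives at most ten TRN pathways and two BG pathways with allowed latencies, and preserves the value at 0. On the imaginary axis, the difference quotients converge locally uniformly to $s$ and have modulus at most $|s|$. The errors are therefore $O(1/|\omega|)$ uniformly in $\delta$, so convergence is uniform. ∎

Part (b) and the Nyquist test show that, when $\tau_-<\tau_+$, the supremum of $K$ over admissible multipathway CTBG models equals $K_{\max}$.

## 3. Reduced systems with nonoscillatory local modes

We begin with the case in which all zeros of $D$ are real. It includes the instantaneous case and the CTBG system without local feedback. It also includes the reduced dispersion relation of Müller et al. (2017) at $z=0$, for which $D=(1+s/\gamma_E)^2-x$ with $0\le x<1$.

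We need one published fact (Suffridge, 1969; Dmitrishin et al., 2014, Sec. 5.1). The polynomial
$$P_n(w)=2\tan\frac{\pi}{2n+2}\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)\sin\frac{\pi j}{n+1}\;w^j$$
is univalent in the unit disk, with
$$P_n(1)=1,\qquad P_n(-1)=-1/K_n,\qquad K_n=\cot^2\frac{\pi}{2n+2}.$$
A univalent polynomial with real coefficients is real only at real points of the disk, and is monotone there. Consequently $K_nP_n(w)\notin\Gamma$ for $|w|<1$.

**Theorem 1.** *If all zeros of $D$ are real and negative, or if $D=1$, then*
$$K_{\max}\le\cot^2(\eta\tau/2). \tag{9}$$
*In the instantaneous case this reads $K_{\max}\le\cot^2[\pi/(2r+2)]$, with equality whenever $r$ is an integer.*

*Proof.* Let $H$ be admissible with $K>0$. Let $M\ge K$ be the largest real number in the closure of $H(\mathbb C_+)$.

We may assume that $H(i\omega_0)=M$ for some real $\omega_0$. For $\deg D\ge1$, this follows from the open mapping theorem and the decay of $H$ at infinity. For $D=1$, take $s_k\in\mathbb C_+$ with $H(s_k)\to M$. The real parts of the $s_k$ are bounded. Along a subsequence, they and all the numbers $e^{-i\tau_j\operatorname{Im}s_k}$ converge. Replace $H$ by the limit of $H(s+i\operatorname{Im}s_k)$, which may have complex coefficients. Its values lie in the original closure, and it attains $M$, necessarily on the imaginary axis.

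Choose $d>0$ such that $\Theta(\omega_0+d)-\Theta(\omega_0-d)=2\pi$. If the zeros of $D$ are $-\mu_k$, then
$$\Theta'(\omega)=T+2\sum_k\frac{\mu_k}{\mu_k^2+\omega^2}$$
is even and nonincreasing in $|\omega|$. Thus $2\pi\le2\Theta(d)$, and $d\ge\eta$.

Choose $\lambda$ in Eq. (8) so that $\lambda W=-1$ at $i(\omega_0\pm d)$. By Lemma 2, $Y$ is analytic and real on the open segment between these points, with $Y(i\omega_0)=M$. In $\mathbb C_+$ it omits $\Gamma$ and $(M,\infty)$. Being an open map, it also omits $M$. Write $M=\cot^2(a/2)$ with $0<a<\pi$. Lemma 1 gives $Y=\Phi_a(u)$, with $|u|\le e^{-\tau\operatorname{Re}s}$.

Near $i\omega_0$, the function $Y$ takes real values slightly above $M$. Since $Y(-\bar s)=\overline{Y(s)}$, it cannot do so in either open half-plane. Hence $Y(i\omega)>M$ on an interval adjoining $\omega_0$. Suppose this interval lies to the right, the other case being symmetric. Let $(\omega_0,\omega_1)$ be the largest such interval with $\omega_1\le\omega_0+d$.

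Across this interval $u$ continues analytically, with $u(i\omega)=e^{-i\psi(\omega)}$, $\psi$ real, and $\psi(\omega_0+)=0$. The bound on $|u|$ and the Cauchy–Riemann equations give $\psi'\ge\tau$. Moreover,
$$Y(i\omega)=\frac{1+\cos a}{\cos\psi(\omega)-\cos a}$$
is finite, so $\psi<a$ throughout. Thus $Y(i\omega)$ increases and cannot return to $M$, which forces $\omega_1=\omega_0+d$. Therefore $a\ge\tau d\ge\tau\eta$, proving Eq. (9).

For $D=1$ we have $\eta=\pi/T$. If $r=n$, then $K_nP_n(\rho e^{-s\tau})$ is admissible for $0<\rho<1$, and its gain tends to $K_n$ as $\rho\to1$. ∎

Since $\arctan t\le t$ for $t\ge0$, Theorem 1 also gives the explicit estimate
$$K_{\max}\le\cot^2\frac{\pi\tau_-}{2\,[\tau_-+\tau_++2D'(0)/D(0)]}. \tag{10}$$
For example, take the nominal asymmetric rate constants of Müller et al. (2017) and set the four local gains in Eq. (2) to zero. Then $D'(0)/D(0)\approx114.5$ ms, and every admissible arrangement of pathways with latencies between 45 and 80 ms has $K<25$.

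## 4. General CTBG system

Local feedback can produce damped oscillations, such as sleep spindles. We now allow $D$ to have complex zeros arbitrarily close to the imaginary axis.

### 4.1. Upper bound on the net inhibitory gain

**Theorem 2.** *For every real stable $D$,*
$$K_{\max}\le\frac1{\sinh^2(\eta\tau/2)}<\frac4{(\eta\tau)^2}. \tag{11}$$

*Proof.* Let $H$ be admissible with $K>0$, and take $\lambda=1$ in Eq. (8). Then $Y$ is analytic on the segment $i(-\eta,\eta)$, and $Y(0)=K$. By Lemmas 1 and 2,
$$Y=\frac{4u}{(1-u)^2},\qquad u=\frac{\sqrt{1+Y}-1}{\sqrt{1+Y}+1},\qquad |u|\le e^{-\tau\operatorname{Re}s},$$
with the principal square root. The function $u$ is real on $[0,\infty)$, and $0<u(0)<1$. It suffices to show that $u(0)\le e^{-\eta\tau}$.

First consider the boundary values of $\arg(1+Y)$ on $i[0,\eta)$, taken from $\mathbb C_+$. Away from zeros of $1+Y$, they lie in $\{-\pi,0,\pi\}$ and are locally constant. They start at 0 and increase by $m\pi$ as $\omega$ passes a zero of order $m$. Hence only 0 and $\pi$ occur, and $\sqrt{1+Y}$ lies in $[0,\infty)\cup i[0,\infty)$. It follows that $u$ extends continuously to this segment, with
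$$\operatorname{Im}u(i\omega)\ge0\qquad(0\le\omega<\eta). \tag{12}$$

On the open first quadrant $Q$, put
$$v(s)=u(s)\exp\big(\tau\sqrt{s^2+\eta^2}\big).$$
Since $\sqrt{s^2+\eta^2}-s\to0$ at infinity in $Q$, the function $v$ is bounded and $\limsup_{s\to\infty}|v|\le1$. Its limiting values on the rest of the boundary are as follows:

- On $[0,\infty)$ they are real.
- On $i[0,\eta)$ they have nonnegative imaginary part, by Eq. (12).
- On $i[\eta,\infty)$ they have modulus at most 1.

Thus no limiting value lies in $\Omega=\{w:|w|>1,\ \operatorname{Im}w<0\}$.

Suppose that $v(0)>1$. Then $v$ is nonconstant, so $v(Q)\cap\Omega$ is both open and relatively closed in $\Omega$. Since $\Omega$ is connected and unbounded while $v$ is bounded, this intersection is empty.

At any $\sigma>0$ with $v(\sigma)>1$, we therefore have $\operatorname{Im}v(\sigma+i\epsilon)\ge0$ for small $\epsilon>0$, and so $v'(\sigma)\ge0$. Hence $v(\sigma)\ge v(0)>1$ for all $\sigma>0$, contradicting the behavior at infinity. Thus $v(0)=u(0)e^{\eta\tau}\le1$. ∎

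### 4.2. Sharpness of the bound

The local circuits enter Eq. (11) only through $\eta$. To leading order, nothing else about them matters.

**Theorem 3.** *For every $\epsilon>0$ there is $r_0$, depending only on $\epsilon$, such that*
$$K_{\max}\ge(1-\epsilon)\frac4{(\eta\tau)^2}$$
*for every real stable $D$ and every $r\ge r_0$. For $D$ given by Eq. (2), the same holds for the supremum over admissible multipathway models with gains of both signs.*

*Proof.* For $D=1$, Theorem 1 gives $K_{\max}\ge K_{\lfloor r\rfloor}$, which suffices because $4/(\eta\tau)^2=4(r+1)^2/\pi^2$. Let $\deg D\ge1$. We multiply a fast factor, which supplies the minimum latency, by a slow factor adapted to $D$.

*(i) Fast factor.* Take a smooth probability density supported in $[1,1+\delta]$. Let $\mu$ be its mean, $\sigma^2>0$ its variance, and $U(\zeta)$ its Laplace transform. On the closed right half-plane, $|U|<1$ except at 0. Put
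$$C_0(\zeta)=\zeta^2\,\Phi_0(U(\zeta)).$$
Using $\Phi_0(e^{-w})=4/w^2+O(1)$ and $-\log U=\mu\zeta-\sigma^2\zeta^2/2+O(\zeta^3)$, we find that $C_0$ is analytic at 0, with
$$C_0(0)=4/\mu^2,\qquad C_0'(0)=4\sigma^2/\mu^3>0 .$$
Fix $\xi_0>0$ such that $\operatorname{Re}C_0'(i\xi)>0$ on $[0,\xi_0]$. For $\xi\ge\xi_0$, the values $U(i\xi)$ lie in a compact subset of the unit disk. Hence $C_0(i\xi)/(i\xi)^2$ stays a positive distance from $\Gamma$ there.

The function $e^\zeta C_0(\zeta)$ decays faster than any power in the closed half-plane, and $C_0(i\xi)$ is a Schwartz function. Thus $C_0$ is the Laplace transform of a real Schwartz function supported in $[1,\infty)$. Cut this function off smoothly between $L/2$ and $L$, and call the resulting transform $C$. As $L\to\infty$, both $C\to C_0$ and $C'\to C_0'$ uniformly on the imaginary axis.

Note that $\operatorname{Im}C(i\xi)=\int_0^\xi\operatorname{Re}C'(it)\,dt$. Taking $\delta$ small and then $L$ large, we obtain $C(0)\ge4(1-\epsilon/2)$ and
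$$\operatorname{Im}C(i\xi)>0\quad(0<\xi\le\xi_0),\qquad 
\operatorname{dist}\Big(\frac{C(i\xi)}{(i\xi)^2},\Gamma\Big)\ge d_0>0\quad(\xi\ge\xi_0). \tag{13}$$
Here $C,L,\xi_0,d_0$ depend only on $\epsilon$, which we may take to be less than 1.

*(ii) Slow factor.* For $r>L$, put $T_1=\tau_+-L\tau$. Define $W_1,\Theta_1,\eta_1$ as before, with $T_1$ in place of $T$. Let $b=\Theta_1'(\eta_1)\ge T_1$ and
$$h(s)=\frac1{s^2+\eta_1^2}-\frac{2s\,[1+W_1(s)]}{b\,(s^2+\eta_1^2)^2}. \tag{14}$$
Since $1+W_1(s)=b(s-i\eta_1)+O((s-i\eta_1)^2)$, the poles at $i\eta_1$ cancel. Those at $-i\eta_1$ cancel by symmetry. Thus $Dh$ is entire and is bounded by a polynomial in $|s|$ times $\max(1,e^{-T_1\operatorname{Re}s})$. By the Paley–Wiener–Schwartz theorem, it is the Laplace transform of a real distribution supported in $[0,T_1]$.

Equation (14) gives $h(0)=\eta_1^{-2}$ and
$$\operatorname{Im}h(i\omega)=-\frac{2\omega\,[1+\cos\Theta_1(\omega)]}{b\,(\omega^2-\eta_1^2)^2}\le0\qquad(\omega>0). \tag{15}$$
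(For constant $D$, this is proportional to $\omega$ times the kernel of Bohman, 1960.) For $\omega\ge2\pi/T_1\ge2\eta_1$, we also have
$$\big|(i\omega)^2h(i\omega)-1\big|\le\frac{\eta_1^2}{\omega^2-\eta_1^2}+\frac{4\omega^3}{T_1(\omega^2-\eta_1^2)^2}\le\frac{10}{\omega T_1}. \tag{16}$$
The last bound does not depend on $D$.

*(iii) Product.* Put $\tilde H(s)=\tau^{-2}h(s)C(\tau s)$. By convolution, $D\tilde H$ is the Laplace transform of a smooth real function supported in $[\tau,T_1+L\tau]=[\tau_-,\tau_+]$.

We check that $\tilde H(i\omega)\notin\Gamma$. At $\omega=0$ it is positive. For $0<\omega\le\xi_0/\tau$, either $h(i\omega)=0$ or its argument can be taken in $[-\pi,0]$, while that of $C(i\tau\omega)$ lies in $(0,\pi)$. The product is therefore not a negative real number.

For $\xi=\tau\omega\ge\xi_0$, write
$$\tilde H(i\omega)=(i\omega)^2h(i\omega)\cdot\frac{C(i\xi)}{(i\xi)^2}.$$
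The second factor is bounded and at distance at least $d_0$ from $\Gamma$. If $\xi_0(r-L)\ge2\pi$, Eq. (16) shows that the first differs from 1 by at most $10/[\xi_0(r-L)]$. Hence the product avoids $\Gamma$ once $r$ exceeds a number depending only on $\epsilon$.

Finally, $\arg D(i\omega)$ is increasing, so $\Theta_1(\eta T/T_1)\ge\Theta(\eta)=\pi$. Thus $\eta_1\le\eta T/T_1$, and
$$\tilde H(0)=\frac{C(0)}{(\eta_1\tau)^2}\ge\frac{4(1-\epsilon/2)}{(\eta\tau)^2}\Big(\frac{r-L}{r+1}\Big)^2 .$$
For large $r$ this is the required gain. Lemma 3 and the Nyquist test give admissible finite realizations with the same gain. ∎

If $D$ and $\tau_-$ are fixed and $\tau_+\to\infty$, then $\eta\sim\pi/\tau_+$. Theorems 2 and 3 therefore give
$$K_{\max}\sim\frac4{\pi^2}\Big(\frac{\tau_+}{\tau_-}\Big)^2 . \tag{17}$$

### 4.3. Inhibitory BG pathways

The preceding construction uses gains of both signs. Quadratic growth is also possible if the existing model is left intact and only pathways with the sign of the indirect pathway are added.

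**Theorem 4.** *Let $H_0$ be any admissible CTBG state, and let $\tau_B>0$. There is $c>0$ such that, for every $\ell>0$, adding finitely many suitable BG pathways with negative loop gains and latencies in $[\tau_B,\tau_B+\ell]$ gives an admissible state with*
$$K\ge H_0(0)+c\,\ell^2 .$$

*Proof.* The normalized response of one BG pathway is
$$H_B(s)=D(0)N_B(s)e^{-s\tau_B}/D(s),\qquad H_B(0)=1.$$
Put $d=[1+H_0(0)]/2>0$. Choose $b$ large and then $\omega_0$ small, so that $b\omega_0<\pi/4$ and, for $0\le\omega\le\omega_0$,
$$\operatorname{Re}H_0(i\omega)\ge-1+d,\qquad|\operatorname{Im}H_0(i\omega)|\le bd\omega,\qquad|\arg H_B(i\omega)|\le b\omega .$$
Choose $\epsilon>0$ such that $4\epsilon\sup_\omega|H_B(i\omega)|<\operatorname{dist}(H_0(i\mathbb R),\Gamma)$. None of these choices depends on $\ell$.

Let $q$ be the Laplace transform of $1-2t/\ell$ on $[0,\ell/2]$. Then $q(0)=\ell/4$, and with $\theta=\omega\ell/2$,
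$$q(i\omega)=\frac{1-\cos\theta-i(\theta-\sin\theta)}{\omega\theta}.$$
For $\omega>0$ this gives $\operatorname{Re}q\ge0\ge\operatorname{Im}q$. Integration by parts gives $|q|\le2/\omega$. Put
$$H_1=\epsilon H_B\,(1+\omega_0q/2)^2 .$$

For $\omega\ge\omega_0$, we have $|H_1|\le4\epsilon|H_B|$, so $H_0+H_1\notin\Gamma$. For $0<\omega\le\omega_0$,
$$0\ge2\arg(1+\omega_0q/2)\ge-\pi+2\arctan(\omega/\omega_0)>-\pi+2b\omega ,$$
where we used $\arctan t\ge\pi t/4$ on $[0,1]$. Hence $|\arg H_1|<\pi-b\omega$. If $H_0+H_1$ were in $\Gamma$, we would have $\operatorname{Re}H_1\le-d$ and $|\operatorname{Im}H_1|\le bd\omega$. This would give $|\arg H_1|\ge\pi-b\omega$, a contradiction. At $\omega=0$,
$$H_0+H_1=H_0(0)+\epsilon(1+\omega_0\ell/8)^2>-1 .$$

The factor $(1+\omega_0q/2)^2$ is the transform of a positive measure on $[0,\ell]$. Lemma 3(a) replaces it by finitely many positive masses, preserving $K$ and the Nyquist test. Since $D$ is stable with positive leading coefficient, $D(0)>0$, so the corresponding $G_j$ in Eq. (1) are negative. Take $c=\epsilon\omega_0^2/64$. ∎

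The added pathways change neither $x$ nor $z$. Thus $y$ can be made arbitrarily negative at fixed $x$ and $z$ without loss of linear stability.

### 4.4. Number of pathways

A wide range of latencies is of limited use if there are few pathways.

**Theorem 5.** *Fix a real stable $D$ and $\tau>0$, and put*
$$\kappa=\sup_{|\omega-\omega'|\le1/\tau}|D(i\omega)/D(i\omega')|^2<\infty .$$
*Every admissible function (3) with $n$ terms and arbitrary latencies $\tau_j\ge\tau$ satisfies*
$$1+K\le\big[60\pi\kappa\,(\deg D+1)(n+1)\big]^2 . \tag{18}$$
*Conversely, for $D$ given by Eq. (2) and every integer $m\ge1$, there is an admissible model with at most $36m$ pathways of either sign, latencies at least $\tau$, and $K\ge m^2/3$.*

*Proof.* *(i) Upper bound.* Put $\nu=(\deg D+1)(n+1)$. On the imaginary axis, $D(1+H)$ belongs to a translation-invariant space $V$ of dimension at most $\nu$. This space is spanned by the functions $\omega^ke^{-i\omega\tau_j}$ with $0\le k\le\deg D$ and $0\le j\le n$, where $\tau_0=0$.

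We use a standard argument for such spaces (cf. Borwein and Erdélyi, 2006). If $(e_k)$ is an orthonormal basis of $V$ on $[0,1/\tau]$, then $\sum_k|e_k|^2\le\nu\tau$ at some point of that interval. The Cauchy–Schwarz inequality at that point, followed by a translation and division by $D$, gives for every $\omega_0$
$$|1+H(i\omega_0)|^2\le\kappa\nu\tau\int_{|\omega-\omega_0|\le1/\tau}|1+H(i\omega)|^2\,d\omega . \tag{19}$$

Let $f=\sqrt{1+H}$, so that $\operatorname{Re}f>0$, and let $R=\sup_{\mathbb C_+}|f|$. Choose $\omega_0$ with $|f(i\omega_0)|^4\ge R^4/2$, and put $s_0=1/\tau+i\omega_0$. Lemma 1 gives $|f(s_0)|\le\coth(1/2)<3$. Also,
$$|f|^4-\operatorname{Re}f^4=8(\operatorname{Re}f)^2(\operatorname{Im}f)^2\le4R^3\operatorname{Re}f .$$
Integrating against the Poisson measure $\varpi$ of $s_0$ yields
$$\int|f|^4\,d\varpi\le|f(s_0)|^4+4R^3|f(s_0)|\le15R^3 .$$
The density of $\varpi$ is at least $\tau/(2\pi)$ on the interval in Eq. (19). Hence $R^4/2\le30\pi\kappa\nu R^3$. Since $1+K\le R^2$, Eq. (18) follows.

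*(ii) Lower bound.* The inequality $\cot t\ge1/t-2/\pi$ on $(0,\pi/2]$ gives $K_m\ge4m^2/\pi^2$. We can therefore fix $0<\rho<1$ with $K_mP_m(\rho)>m^2/3$.

Let $s_1,s_2$ be the zeros of a real quadratic factor of $D$. For $0<\delta<\tau$, put
$$\chi(s)=e^{s\delta}\prod_{k=1}^2\frac{1-e^{-(s-s_k)\delta}}{(s-s_k)\delta},\qquad H(s)=K_mP_m(\rho e^{-2s\tau})\,\chi(s).$$
This has the form (3), with $3m$ terms and latencies at least $\tau$. Each quotient equals $\int_0^1e^{-(s-s_k)\delta t}\,dt$, so uniformly in $\omega$,
$$\chi(i\omega)=\Big[\frac{\sin(\omega\delta/2)}{\omega\delta/2}\Big]^2+O(\delta).$$
Thus $H(i\omega)$ is within $O(\delta)$ of the compact set $\{tK_mP_m(w):0\le t\le1,\ |w|\le\rho\}$, which avoids $\Gamma$. For small $\delta$, $H$ is admissible and $H(0)>m^2/3$. Lemma 3(b) completes the proof. ∎

### 4.5. Stability at full coupling only

The requirement of stability at weaker coupling cannot be dropped from Theorem 2. To see this, we adapt the example $(1+w)^m-1$ of Dmitrishin et al. (2014).

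Let $m<r$ be a positive integer, and let $U$ be the transform of a smooth probability density supported in $[\tau_-,\tau_+/m]$. For $0<\rho<1$, put $\tilde H=(1+\rho U)^m-1$. Then $D\tilde H$ is the transform of a smooth function supported in $[\tau_-,\tau_+]$, and $|1+\tilde H|\ge(1-\rho)^m$ on the closed half-plane. Lemma 3 and the maximum principle give stable multipathway models with $K=(1+\rho)^m-1$.

These gains grow exponentially in $r$. For fixed $D$, $\tau_-$, and $\rho$, with $m=\lceil r\rceil-1$ large, they exceed the bound (11). Such states must therefore lose stability at some weaker thalamocortical coupling.

## 5. Discussion

We have examined how much net inhibitory gain the CTBG system can carry when its corticothalamic loops are resolved into parallel pathways. For stable, undelayed local circuits, and states that remain stable at all weaker couplings, the findings are these:

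(i) No arrangement of pathways with latencies in $[\tau_-,\tau_+]$ can make $-y/(1-x)$ exceed $1/\sinh^2(\eta\tau_-/2)$.

(ii) With pathways of both signs, this bound is asymptotically sharp for large $\tau_+/\tau_-$, uniformly in the local gains and rate constants.

(iii) Without filtering and at integer latency ratios, the exact supremum is the discrete-time value of Dmitrishin and Khamitova (2013), even when arbitrarily many incommensurate latencies are allowed.

(iv) Net-inhibitory BG pathways alone can increase the stable gain in proportion to the square of their latency range.

(v) For fixed local circuits and minimum latency, the supremum over $n$ pathways of either sign is of order $n^2$ as $n\to\infty$.

The summed gain describes the symmetric system of Müller et al. (2017), but by (iv) there is no latency-independent limit on negative $y$ once pathways are resolved. Results (i) and (v) give the limits that remain. In particular, any model of this class that reaches a net inhibitory gain $K$ needs a latency ratio and a number of pathways that are both at least of order $\sqrt K$, for fixed local circuits and minimum latency.

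The analysis concerns spatially uniform linear modes, and treats gains as independent coordinates. In the nonlinear model, changing one connection strength also shifts the steady state and hence the other gains. The constructions establish mathematical limits and are not anatomical proposals; those with signed gains may involve large cancellations. At the latency ratio $80/45$ of the nominal model, the upper bounds hold but are not shown to be tight. The best constant for purely inhibitory pathways with synaptic filtering, and the best constant in Theorem 5, are not determined here.

## References

Bernard, S., Crauste, F., 2015. Optimal linear stability condition for scalar differential equations with distributed delay. Discrete Contin. Dyn. Syst. B 20, 1855–1876.

Bohman, H., 1960. Approximate Fourier analysis of distribution functions. Ark. Mat. 4, 99–157.

Borwein, P., Erdélyi, T., 2006. Nikolskii-type inequalities for shift invariant function spaces. Proc. Amer. Math. Soc. 134, 3243–3246.

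Breakspear, M., Roberts, J.A., Terry, J.R., Rodrigues, S., Mahant, N., Robinson, P.A., 2006. A unifying explanation of primary generalized seizures through nonlinear brain modeling and bifurcation analysis. Cereb. Cortex 16, 1296–1313.

Dmitrishin, D., Khamitova, A., 2013. Methods of harmonic analysis in nonlinear dynamics. C. R. Math. 351, 367–370.

Dmitrishin, D., Khamitova, A., Korenovskyi, A., Stokolos, A., 2014. Fejér and Suffridge polynomials in the delayed feedback control theory. arXiv:1408.0163.

Gomez, M.M., Murray, R.M., 2012. Stabilization of feedback systems via distribution of delays. IFAC Workshop on Time Delay Systems.

Kaslik, E., Radulescu, A., Stanoev, A., 2026. A distributed-delay Wilson-Cowan model of sleep-related rhythms in the corticothalamic system. arXiv:2609.00520.

Levin, B.Ya., 1964. Distribution of Zeros of Entire Functions. American Mathematical Society, Providence.

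Müller, E.J., van Albada, S.J., Kim, J.W., Robinson, P.A., 2017. Unified neural field theory of brain dynamics underlying oscillations in Parkinson's disease and generalized epilepsies. J. Theor. Biol. 428, 132–146. arXiv:2401.13467.

Robinson, P.A., Rennie, C.J., Rowe, D.L., 2002. Dynamics of large-scale brain activity in normal arousal states and epileptic seizures. Phys. Rev. E 65, 041924.

Suffridge, T.J., 1969. On univalent polynomials. J. London Math. Soc. 44, 496–504.

Tannenbaum, A., 1980. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Int. J. Control 32, 1–16.

van Albada, S.J., Gray, R.T., Drysdale, P.M., Robinson, P.A., 2009. Mean-field modeling of the basal ganglia-thalamocortical system. II. Dynamics of parkinsonian oscillations. J. Theor. Biol. 257, 664–688.
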